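# Overtaking the Slow Truck: Variance-Free Delay in Distributed Source Coding and the Logarithmic Cost of an Unknown Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossless source coding with decoder side information over a constant-rate link. The joint statistics are redrawn independently in every long block and are hidden from the encoder. Chen, Li and Koksal gave strategies for this problem whose delay grows with the variance of the conditional entropy. We show that this dependence can be removed, without feedback, if the nodes share randomness and blocks may be decoded out of order. Let the load be at most $1-\eta$ with $\eta\le1/10$. Let $\Lambda\ge16$ be the smaller of the inverse outage probability and the ratio of the peak conditional entropy to the link rate. The worst-case delay of the earlier strategies is $\Omega(\Lambda)$. An encoder that knows the prior distribution of the statistics achieves mean delay $O(\eta^{-3}\ln^2(1/\eta))$, uniformly over all sources and outage probabilities. For encoders that do not know the prior, we prove that the optimal worst-case delay is $\Theta(\eta^{-2}\ln\Lambda)$ when $\Lambda\ge(16/\eta)^4$. The lower bound holds for every encoder, even if only two nearby priors are possible.

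**Index Terms:** Distributed source coding, universal coding, heavy-traffic analysis, insensitivity.

## I. Introduction

Slepian–Wolf coding [2] compresses a source to its conditional entropy given the decoder's observation. When that entropy varies in time and the encoder cannot see it, the encoder must mix many blocks together. Chen, Li and Koksal [1] studied the resulting delay. Their Wait-to-Encode and Wait-to-Decode strategies have delay bounds of order
$$\frac{\sigma_H^2}{\mathbb E[H]^2}\cdot\frac{\ln(1/\epsilon)}{\eta^2}\tag{1}$$
as the load $1-\eta$ tends to one. Here $H$ is the conditional entropy of a block, $\sigma_H^2$ is its variance, and $\epsilon$ is the outage probability. They also noted a *slow truck effect*: one difficult block holds up all the blocks mixed with it. We ask how much of (1) is unavoidable when such blocks are present.

**Sample scenario:** Two cameras usually see almost the same picture, but the decoder's camera is occasionally obstructed. An obstructed block needs far more bits than the link carries in one block time. The encoder does not know which block this is, or when the decoder has recovered from it. We would like the ordinary blocks to get through in the meantime.

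**Background, Related Work, and our Contributions:** In queueing, processor sharing removes the slow truck effect, and its mean delay is insensitive to the variance of the job size [7]. Policies that ignore job sizes can also be nearly optimal in heavy traffic [8]. These schedulers all observe job completions, as does incremental Slepian–Wolf coding with acknowledgments [6]. Our encoder does not.

Without feedback, error exponents and moderate deviations at a fixed decoding delay have been studied for a fixed source [3]–[5]. We know of no earlier bound on mean delay in this setting that is uniform over sources. Our construction uses the sequential binning of [3], and nested protection classes as in [9], [10]. Our converse uses a change of measure on a window, as in [4].

Our contributions, for $\eta\le1/10$ and $\Lambda\ge16$ as defined in Section III, are the following.

**(1)** With a known prior, we achieve delay $O\big(\eta^{-2}\min\{\ln\ln\Lambda,\ \eta^{-1}\ln^2(1/\eta)\}\big)$. The variance and the outage probability can therefore both be removed from (1), at the price of a factor $\eta^{-1}\ln^2(1/\eta)$.

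**(2)** Without the prior, we achieve delay $O(\eta^{-2}\ln\Lambda)$ for every source.

**(3)** We prove that the bound in (2) is order optimal in the worst case, jointly in $\eta$ and $\Lambda$, when $\Lambda\ge(16/\eta)^4$.

## II. System Model

We use the **source model** of [1]. Distributions $F_1,F_2,\dots$ are drawn independently from a prior $\phi$ on a finite set $\mathcal F$ of joint distributions on finite alphabets. Block $t$ consists of $n$ independent pairs with law $F_t$. The encoder sees $\mathbf X_t$ and the decoder sees $\mathbf Y_t$. We write $H_t$ for the conditional entropy $H(X|Y)$ under $F_t$.

In the **system**, the link carries $c$ bits per symbol. After block $t$ the encoder sends a message $M_t$ taking at most $2^{nc}$ values. It may depend on $\mathbf X_1,\dots,\mathbf X_t$ and on shared randomness $\omega$. As in [1], the nodes may exchange their marginal distributions, but our strategies do not use this. The designer may choose any $n\ge\log_2(e/\epsilon)$.

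In the **delay model**, the decoder commits to an estimate $\hat{\mathbf X}_s$ at a stopping time $T_s\ge s$. These times may occur in any order. The delay of block $s$ is $T_s-s+1$. This omits the one block time needed to carry a message.

Throughout, $C$ denotes an absolute constant whose value may change.

## III. Problem Statement

The problem posed in [1] is to minimize
$$D=\limsup_{T\to\infty}\frac1T\sum_{s\le T}\mathbb E[T_s-s+1]\quad\text{subject to}\quad\mathbb P\{\hat{\mathbf X}_s\ne\mathbf X_s\}\le\epsilon\ \text{ for all }s.$$
We call a source *admissible* if $\mathbb E H_t\le(1-\eta)c$ and every member of $\mathcal F$ has conditional entropy at most $Pc$. We assume
$$0<\eta\le1/10,\qquad\Lambda:=\min\{P,1/\epsilon\}\ge16.$$

Let $D_{\rm kn}$ be the supremum, over admissible sources, of the least achievable delay. Let $D_{\rm un}$ be the corresponding minimax value when the encoder may depend on $\mathcal F,c,\eta,P,\epsilon$ but must serve every admissible prior on $\mathcal F$. In both cases the decoder may know the prior.

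**Illustrative scenario:** Let $B=\lfloor\Lambda/2\rfloor$. Let $H_t=Bc$ with probability $(1-\eta)/B$ and $H_t=0$ otherwise, with identical marginals in the two cases. For $K<B$, the total entropy of $K$ blocks exceeds $Kc$ with probability greater than $\epsilon$. The two strategies analyzed in [1, Theorem 2] therefore group at least $B$ blocks, and their delay is at least $B/2=\Omega(\Lambda)$.

## IV. Proposed Approaches

### A. Pace-and-Mix Strategy

The strategy releases each block slowly, which limits the rate that one difficult block can occupy. Sizes are measured in units of $nc$ bits. Every *hash* is an independent, uniformly random function.

The parameters are an integer $m\ge128/\eta^2$, integers $b_1<\dots<b_J$ with $b_J\ge4\Lambda$, rates $\mu_j$ summing to $1-\eta/4$, and a finite set of reserve tiers $d\ge1$. Put $A_0=0$ and $A_j=mb_j$.

---

**Algorithm 1 (Pace-and-Mix).**

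**Observation:** Hash $\mathbf X_s$ to a *digest* of size $2\Lambda$. Send its first $\lceil\sqrt n\rceil$ symbols uncoded, so that the decoder can identify $F_s$.

**Encoding, main stream:** For $0\le a<A_J$, *fragment* $(s,a)$ is a hash of the digest of size $1/m$, released at time $s+a$. It lies in *layer* $j$ if $A_{j-1}\le a<A_j$. At each time, and for each $j$, send a *type-$j$ check*. This is a hash of size $\mu_j$ of all released fragments in layers $1,\dots,j$.

**Encoding, reserve tier $d$:** Every block $s$ releases a further fragment of size $2^{-d}$ at each time $s,s+1,\dots$. At each time, send a check of size $c_d=\eta/(16d^2)$ that hashes all released fragments of the tier.

**Decoding:** Recover everything that Lemma 1 permits. Output a block when its digest is recovered.

Restart every $T$ blocks, with a uniformly random offset. Blocks unfinished at the end of a frame are outages.

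---

Since $\sum_dc_d<\eta/8$, the messages fit the link for large $n$.

### B. Choice of Parameters

For a margin $\alpha\le\eta/8$, define
$$h_s=\min\{H_s/c,2\Lambda\},\qquad\kappa_s=\lfloor mh_s\rfloor+1,\qquad K_s=\lceil(1+\alpha)\kappa_s\rceil.$$
Then $K_s\le A_J$ and $\mathbb EK_s\le(1-3\eta/4)m$. The *class* of block $s$ is the $j$ with $A_{j-1}<K_s\le A_j$.

A main fragment $(s,a)$ is *live* if $a<K_s$. A tier-$d$ fragment released at time $s+a$ is live if $a\le2^dh_s$. Let $Z^j_u$ be the total size of the live layer-$j$ fragments released at time $u$, and let $\rho_j=\mathbb EZ_u^j$.

We use weights $w_j>0$ and $q_j=w_j/b_j$ that satisfy
$$q_j\ge\mathbb P\{K_s>A_{j-1}\},\qquad q_{j+1}\le q_j/\sqrt2,\qquad\textstyle\sum_jw_j\le W.\tag{2}$$
In particular $\rho_j\le w_j$. We set $\alpha=\eta/(8W)$ and
$$\nu_j=(1+\alpha)\rho_j+\alpha w_j,$$
so that $\sum_j\nu_j\le1-\eta/2$. We take $\mu_j=\nu_j$ for $j<J$ and give the remaining rate to layer $J$. Thus $\mu_J\ge\nu_J+\eta/4$.

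**Design U (unknown prior).** Take $J=1$ and $b_1=w_1=W=\lceil4\Lambda\rceil$, with no reserve. Then $\mu_1=1-\eta/4$, and the encoder does not depend on $\phi$.

**Design K (known prior).** Take $b_j=2^j$, $J=\lceil\log_2(4\Lambda)\rceil$, $W=35$, and
$$w_j=\sum_{i=1}^J2^{\,i-|i-j|/2}\,\mathbb P\{K_s>A_{i-1}\}.$$
Adjacent weights differ by a factor of at most $\sqrt2$. Since $\mathbb EK_s\le m$, we have $\sum_i2^i\,\mathbb P\{K_s>A_{i-1}\}\le6$. These two facts give (2).

### C. What the Decoder Recovers

Call a fragment *open* if it is live and its digest has not yet been recovered.

**Lemma 1.** *Let $\Gamma$ be a set of released fragments from the main stream or from one tier. Assume that $\Gamma$ contains, with each fragment, the earlier ones of the same block. Suppose that every nonempty set $\Delta$ of open fragments in $\Gamma$ has smaller total size than the received checks that read only $\Gamma$ and read some member of $\Delta$. Then $\Gamma$ can be recovered with error probability tending to zero as $n\to\infty$.*

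*Moreover, initial fragments of total size greater than $h_s$ determine the digest, and the digest determines $\mathbf X_s$ if $H_s<2\Lambda c$, again with vanishing error probability.*

The proof is in Appendix A.

For the analysis, extend the i.i.d. sequence $(H_s)$ to all integers $s$ and ignore restarts. The hypothesis of Lemma 1 passes from this stationary system to a frame, because any check that reads a fragment of the frame is sent within the frame.

A block is *settled* once the criteria below have shown that its digest is recoverable. Let $N_t$ count the unsettled blocks $s\le t$. By stationarity, the mean settling time is $\mathbb EN_t$.

If $T\ge4\,\mathbb EN_t/\epsilon$, a restart cuts off any given block with probability at most $\epsilon/4$. The event $H_s\ge2\Lambda c$ is impossible if $\Lambda=P$, and otherwise has probability at most $\epsilon/2$ by Markov's inequality. For large $n$ the outage constraint therefore holds, and
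$$D\le\mathbb EN_t+2.\tag{3}$$

Fix $t$. An item released or sent at time $u$ has *lag* $t+1-u$. For an interval $I$ of lags, write $Z^j(I)=\sum_{l\in I}Z^j_{t+1-l}$. A *profile* is a nondecreasing sequence of nonnegative integers $y_j$. Its *excess* is
$$e(y)=\sum_j\big(Z^j(0,y_j]-\mu_jy_j\big).$$
This is a layered version of Loynes' backlog formula [11]. Since $\mu_j>\rho_j$, there are almost surely finitely many maximizers. They are closed under coordinatewise maximum, so there is a largest one, $y^*$.

**Lemma 2.** *At time $t$, all layer-$j$ fragments with lag greater than $y_j^*$ are recoverable, for every $j$.*

*Proof.* Let $\Gamma$ be this set of fragments. It contains the predecessors of its members, because $y^*$ is nondecreasing. Take a nonempty set $\Delta\subseteq\Gamma$ of live fragments. Let $y'_j$ be the maximum of $y^*_j$ and the lags of the members of $\Delta$ in layers up to $j$.

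The type-$j$ checks with lags in $(y_j^*,y'_j]$ read only $\Gamma$, and they read a member of $\Delta$. Since $e(y')<e(y^*)$,
$$\operatorname{size}(\Delta)\le\sum_jZ^j(y_j^*,y'_j]<\sum_j\mu_j(y'_j-y_j^*).$$
Lemma 1 applies. ∎

A block is settled *by the main stream* once Lemma 2 has given its first $\kappa_s$ fragments.

## V. Performance Bounds

### A. Delay Upper Bounds

We use two standard inequalities. The maximal ergodic inequality says that a stationary sequence $\xi_u\ge0$ satisfies
$$\mathbb P\Big\{\sup_{L\ge1}\frac1L\sum_{i<L}\xi_{t-i}\ge z\Big\}\le\frac{\mathbb E\xi_t}z.\tag{4}$$
Next, let $\xi_i$ be i.i.d. indicators with mean at most $q$, and let $0<\gamma\le1$. Then $\mathbb Ee^{\pm\gamma(\xi_i-\mathbb E\xi_i)}\le e^{q\gamma^2}$. The maximal inequality for supermartingales gives
$$G:=\sup_{L\ge0}\Big(\Big|\sum_{i\le L}(\xi_i-\mathbb E\xi_i)\Big|-\gamma qL\Big),\qquad\mathbb P\{G\ge z\}\le2e^{-\gamma z}.\tag{5}$$

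Call a profile on layers $i,\dots,k$ *tight* if, with $y_{i-1}=0$,
$$(1+\alpha)Z^j(y_{j-1},y_j]\ge\nu_j(y_j-y_{j-1})\qquad(i\le j\le k).$$
The profile $y^*$ is tight, because lowering $y_j^*$ to $y_{j-1}^*$ cannot increase its excess.

**Lemma 3.** *There are random variables $\Theta_j\le\Xi_j$ with the following properties. Every tight profile has $y_j\le\Theta_j/q_j$. At most $\Xi_j$ blocks of class $j$ are unsettled by the main stream. For all $p\ge1$,*
$$\|\Theta_j\|_p\le Cp\,\alpha^{-2},\qquad\|\Xi_j\|_p\le Cp\,(\alpha^{-2}+mw_j).$$

*Proof.* For each $a$ in layer $j$, apply (5) with $\gamma=\alpha/20$ to the indicators $\mathbf 1\{K_{u-a}>a\}$, $u=t,t-1,\dots$. Let $G_j$ be the sum of the resulting variables divided by $A_j$. Then $\|G_j\|_p\le Cp/\alpha$, and
$$|Z^j(0,L]-\rho_jL|\le b_j(G_j+\gamma q_jL)\quad\text{for all }L.$$
Tightness implies
$$\alpha q_j(y_j-y_{j-1})\le4G_j+2\gamma q_j(y_j+y_{j-1}).$$
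By (2), this gives $q_jy_j\le0.9\,q_{j-1}y_{j-1}+5G_j/\alpha$. So we may take $\Theta_j=(5/\alpha)\sum_{i\le j}0.9^{\,j-i}G_i$.

An unsettled block of class $j$ is among the last $y_j^*+A_j$ blocks. Apply (5) with $\gamma=1$ to the indicators $\mathbf 1\{K_s>A_{j-1}\}$. It bounds the number of such blocks by $\Xi_j=2\Theta_j+2mw_j+G'_j$, where $\|G'_j\|_p\le Cp$. ∎

**Lemma 4.** $\ \mathbb EN_t\le m+e^{-m\eta^2/512}\,\|N_t\|_2.$

*Proof.* Let $V_u=\max_i\sum_{j\ge i}(Z_u^j-\rho_j)$. At a fixed time $u$, the indicators that make up the $Z_u^j$ belong to distinct blocks. They are therefore independent, and their total mean is at most $m$. Doob's inequality with exponent $\eta/16$ gives
$$\mathbb P\{V_u\ge\eta/8+v\}\le e^{-m\eta^2/256}\,e^{-m\eta v/16}.$$

Suppose $y^*\ne0$. The terms of $e(y^*)$ that belong to any one time $u$ sum to at most $V_u-\eta/4$. Since $e(y^*)\ge0$, some backward average of $(V_u-\eta/8)^+$ is at least $\eta/8$. By (4),
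$$\mathbb P\{y^*\ne0\}\le\frac{128}{m\eta^2}\,e^{-m\eta^2/256}\le e^{-m\eta^2/256}.$$

If $y^*=0$, every unsettled block still has an unreleased live fragment. The mean number of such blocks is at most $\mathbb EK_s\le m$. Cauchy–Schwarz completes the proof. ∎

**Theorem 1.** *For $\eta\le1/10$ and $\Lambda\ge16$, we have $D_{\rm un}\le C\eta^{-2}\ln\Lambda$.*

*Proof.* In Design U, Lemma 3 gives $\|N_t\|_2\le Cm\Lambda^2$. Take $m=\lceil1024\,\eta^{-2}\ln\Lambda\rceil$, and apply Lemma 4 and (3). The choices of $T$ and $n$ do not depend on the prior. ∎

With a known prior, the layers protect the small blocks while the large ones are backlogged. A direct bound still charges something to each of the $J$ layers. The next lemma removes this charge. Its proof, in Appendix B, shows that the backlogged layers form a sparse set, so that the small reserve can carry the blocks stuck in them.

**Lemma 5.** *In Design K, suppose $m\ge\alpha^{-2}$. The reserve tiers can be chosen so that*
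$$\|N_t\|_2\le\exp\big(C\eta^{-1}\ln(1/\eta)\ln m\big).$$

**Theorem 2.** *For $\eta\le1/10$ and $\Lambda\ge16$,*
$$D_{\rm kn}\le C\eta^{-2}\min\big\{\ln\ln\Lambda,\ \eta^{-1}\ln^2(1/\eta)\big\}.$$

*Proof.* Use Design K. Without a reserve, Lemma 3 gives $\|N_t\|_2\le CJm$. Taking $m=\lceil512\,\eta^{-2}\ln J\rceil$ in Lemma 4 and (3) gives the first bound.

For the second, take $m=\lceil C_1\eta^{-3}\ln^2(1/\eta)\rceil$. The exponent in Lemma 5 is then at most $C(\ln C_1)\,\eta^{-1}\ln^2(1/\eta)$. For a large absolute constant $C_1$, this is below $m\eta^2/512$. Lemma 4 gives $\mathbb EN_t\le m+1$. ∎

### B. Delay Lower Bounds

**Theorem 3.** *Let $\eta\le1/10$ and $\eta^2\Lambda>256$. There is a set $\mathcal F$ of four distributions with identical marginals, and there are two admissible priors on it at total variation distance at most $5\eta$, with the following property. Any encoder that meets the outage constraint under both priors has, under one of them,*
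$$D\ge\frac1{320\,\eta^2}\ln\frac{\eta^2\Lambda}{256}.$$
*This holds even if the decoder knows the prior and observes each $F_t$.*

The idea is that under the first prior, heavy blocks must be allowed to use almost the whole link. Under the second, they occasionally arrive as often as they do under the first. The light blocks are then shut out for a long time.

*Proof.* Let $c=1$ and $B=\lfloor\eta\Lambda/4\rfloor$, so that $4\epsilon B\le\eta$. Block $s$ consists of a uniform *light part* $\mathbf u_s$ of $n$ bits and an independent uniform *heavy part* $\mathbf v_s$ of $nB$ bits. The side information is obtained by replacing neither, one or both parts with fresh uniform bits. We call a replaced part *hidden*. All marginals are uniform, so the messages are independent of the $F_t$.

The two priors are as follows.

- Under $\phi'$, the heavy part is hidden with probability $p'=(1-\eta)/B$. The light part is never hidden.
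- Under $\phi$, the heavy part is hidden with probability $p=(1-5\eta)/B$. The light part is hidden independently with probability $4\eta$.

Both priors have $\mathbb EH_t=1-\eta$, and their distance is at most $4\eta+4\eta/B\le5\eta$.

Suppose both delays are at most $D<\infty$. Put $k=\lfloor D\rfloor$ and $L=5Bk$. Choose $t$ uniformly in $(L,T]$, let $T\to\infty$, and call $(t-L,t]$ the *window*.

Under either prior, let $r_t=\sum_{s\le t}\mathbb P\{T_s>t\}$. Since $D-1<k$, the average of $r_t$ is at most $k$ for large $T$. Since $r_{t+1}\le r_t+1$, it also follows that $r_T=O(\sqrt T)$.

Consider a part of block $s\le t$ that has $bn$ bits. Condition on the $F_i$, on $\omega$, on $M^t$ and on all unhidden parts. By Fano's inequality and $n\ge\log_2(e/\epsilon)$, its conditional entropy is at most
$$bn\,(\mathbb P\{T_s>t\}+2\epsilon).\tag{6}$$

For a set $E$ of block indices, define
$$I_t(E)=\tfrac1nH\big(M^t\mid\omega,\ \text{all parts except }\mathbf v_E\big).$$
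This is the information sent about the heavy parts in $E$. It depends only on $E\cap[1,t]$, and its increments in $t$ lie in $[0,1]$. Put
$$\Psi(E)=4\eta L+I_t(E)-I_{t-L}(E)-L\ \le\ 4\eta L.$$

*Step 1: the usual share of the heavy parts.* Let $E$ contain each index independently with probability $p$. By (6), $\mathbb EI_T(E)\ge BpT-B(r_T+2\epsilon T)$. Telescoping gives
$$\mathbb E[I_t(E)-I_{t-L}(E)]\ge L(Bp-2\epsilon B)-o(1).\tag{7}$$

*Step 2: a denser window.* Let $E'$ have density $p'$. Obtain $E$ from it by deleting each member independently with probability $\delta=1-p/p'\le5\eta$. Let $\Delta$ be the set of deleted members in the window, and put $E^+=E\cup\Delta$.

Then $I_{t-L}(E^+)=I_{t-L}(E)$. Since $E^+\subseteq E'$,
$$I_t(E^+)-I_t(E)\ge B|\Delta|-\frac1n\sum_{s\in\Delta}H\big(\mathbf v_s\mid M^t,\omega,\ \text{all parts except }\mathbf v_{E'}\big).$$
Average over the deletions, and apply (6) under $\phi'$. The right side has mean at least $B(p'-p)L-\delta B(k+2\epsilon L)$. Together with (7), this gives
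$$\mathbb E\Psi(E^+)\ge3\eta L-4\epsilon BL-5\eta Bk-o(1)\ge\eta L-o(1).$$
Because $\Psi\le4\eta L$, we obtain $\mathbb P\{\Psi(E^+)\ge\eta L/2\}\ge1/8$ for large $T$.

*Step 3: change of measure.* The laws of $E^+$ and $E$ differ only in the window. Their likelihood ratio has second moment
$$\Big(1+\frac{(p'-p)^2}{p(1-p)}\Big)^L\le e^{64\eta^2L/B}=e^{320\eta^2k}.$$
By Cauchy–Schwarz,
$$\mathbb P\{\Psi(E)\ge\eta L/2\}\ge e^{-320\eta^2k}/64.\tag{8}$$

*Step 4: the light backlog.* Under $\phi$, let $E$ index the hidden heavy parts, and let $S$ index the hidden light parts in the window. Define
$$Q=\tfrac1nH\big(\mathbf u_S\mid M^t,\omega,\ \text{all parts except }\mathbf u_S,\mathbf v_E\big).$$
Given $\omega$ and these other parts, the entropy of $M^t$ is at most $n(I_{t-L}(E)+L)$. Revealing $\mathbf u_S$ reduces it to $nI_t(E)$. Hence
$$Q\ge|S|-L+I_t(E)-I_{t-L}(E).$$
Now $Q\ge0$, and $S$ is independent of $E$ with mean size $4\eta L$. So $\mathbb EQ\ge\mathbb E\max\{\Psi(E),0\}$. By (6) and (8),
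$$k+2\epsilon L\ \ge\ \mathbb EQ\ \ge\ \frac{\eta L}{128}\,e^{-320\eta^2k}.$$
The left side is at most $L/(4B)$. Therefore $e^{320\eta^2k}\ge\eta B/32\ge\eta^2\Lambda/256$. Since $D\ge k$, the theorem follows. ∎

### C. Delay Scaling with Known and Unknown Prior

If $\Lambda\ge(16/\eta)^4$, then $\eta^2\Lambda/256\ge\sqrt\Lambda$. Theorems 1 and 3 then give
$$\frac{\ln\Lambda}{640\,\eta^2}\le D_{\rm un}\le\frac{C\ln\Lambda}{\eta^2}.$$
In particular, if the peak entropy is unrestricted and $\epsilon\le(\eta/16)^4$, the minimax delay is $\Theta(\eta^{-2}\ln(1/\epsilon))$. This is expression (1) with the variance factor removed.

There is also a phase transition in what the encoder knows. Fix $\eta$ and let $\Lambda\to\infty$. By Theorem 2, each prior in Theorem 3 can be served on its own with bounded delay. An encoder that lacks the single bit identifying the prior incurs delay $\Omega(\ln\Lambda)$. Up to a constant factor, this is as bad as knowing nothing about the prior.

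## VI. Conclusions

At any fixed load $1-\eta$ with $\eta\le1/10$, the worst-case delay of the strategies in [1] grows at least linearly in $\Lambda$. With out-of-order decoding, the optimal worst-case delay is logarithmic in $\Lambda$ when the prior is unknown, and bounded when it is known.

These are statements about the worst case over sources. They do not improve the order $\eta^{-2}$ for a fixed source, and they place no limit on decoding complexity. We have not determined the best power of $\eta$ in the uniform bound of Theorem 2.

## Appendix A: Proof of Lemma 1

Since $\mathcal F$ is finite, the uncoded symbols identify $F_s$ with probability tending to one. For any $\zeta>0$, the conditionally typical set then gives a list of at most $2^{n(H_s+\zeta c)}$ values of $\mathbf X_s$. Its image is a list of at most $2^{nc(h_s+\zeta)}$ digests. With high probability both lists contain the true value. For small $\zeta$, a union bound over the lists proves the last two assertions of the lemma.

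If $\Gamma$ contains a fragment that is not live, it contains all the live fragments of that block. An assignment of values to the open fragments therefore determines values for all of $\Gamma$, where we use a default value whenever the list search fails. The true assignment gives the true values with high probability.

At most $2^{nc\,\operatorname{size}(\Delta)}$ assignments are wrong exactly on $\Delta$. Each of them changes the input of every check that reads a member of $\Delta$. The check hashes are independent of these inputs. If the checks named in the lemma have total size $\sigma$, such an assignment matches them all with probability $2^{-nc\sigma}$. By hypothesis $\sigma>\operatorname{size}(\Delta)$.

A frame has finitely many distribution sequences and finitely many choices of $\Gamma$ and $\Delta$. A union bound finishes the proof. Rounding sizes to whole bits does not affect the strict inequalities. ∎

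## Appendix B: Proof of Lemma 5

Let $R=\lceil4/\alpha\rceil$, and define $\theta$ by $R-1=R^{1-\theta}$. Then $\theta^{-1}\le R\ln R$ and $R\le m$. Put $d_0=\lceil C_0\theta^{-1}\ln m\rceil$ for a large absolute constant $C_0$. Fix $d\ge d_0$, and write $x=2^{-d}\le1/m$ and $g=100d$.

Starting from layer 1, divide the layers into *cells*. Each cell is the shortest run of layers that has at least $g$ members and total weight at least $x$. Any layers left at the top form one more cell. There are at most $36/x$ cells. Each consists of at most $g$ *special* layers, including its top layer, and a *remainder* of weight less than $x$.

Steps 1–3 show that few cells are backlogged. They adapt the standard argument that a set with holes at every scale has dimension less than one. Steps 4–5 convert this into a bound on $N_t$.

### Step 1: a reference system

For $i\le k$, define
$$\Phi_t(i,k)=\max_y\sum_{j=i}^k\big((1+\alpha)Z^j(0,y_j]-\nu_jy_j\big),$$
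where the maximum is over profiles on layers $i,\dots,k$. Put $\Phi_t(k+1,k)=0$. The maximizers are tight, so $\Phi_t$ is integrable by Lemma 3.

Call layer $j\le k$ *$k$-busy* if $\Phi_t(j,k)>\Phi_t(j+1,k)$. This event depends only on layers $j,\dots,k$.

**(a)** *If $j\le k\le k'$ and layer $j$ is $k'$-busy, then it is $k$-busy.*

Take maximizers for $(j,k')$ and $(j+1,k)$. On their common layers, replace them by their coordinatewise minimum and maximum. Join the minimum to the first profile's entries above $k$, and join the maximum to its entry at $j$. This gives profiles for $(j+1,k')$ and $(j,k)$ with the same total value. Hence
$$\Phi_t(j,k')+\Phi_t(j+1,k)\le\Phi_t(j+1,k')+\Phi_t(j,k),$$
which proves (a).

**(b)** *Let $Y$ be the weight of the layers in $[i,k]$ below the lowest $k$-busy layer of $[i,k]$, or their whole weight if there is none. Then $\mathbb EY\ge\frac\alpha2\sum_{l=i}^kw_l$.*

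Let $j$ be that lowest layer, with $j=k+1$ if there is none. Then $\Phi_t(i,k)=\Phi_t(j,k)$, and a maximizer for $(j,k)$ has only positive entries. Subtracting one from each entry gives a profile at time $t-1$. Since $\nu_l\le2w_l$,
$$\Phi_t(i,k)\le\Phi_{t-1}(i,k)+\sum_{l=i}^k\big((1+\alpha)Z_t^l-\nu_l\big)+2Y.$$
Taking expectations and using stationarity proves (b).

For a run $I$ of cells with top layer $k$, let $\beta(I)$ be the number of its cells that contain a $k$-busy layer.

### Step 2: distant cells are nearly independent

**(c)** *Outside an event of probability at most $x^{20}$, $\beta(I)$ equals a variable in $[0,36/x]$ that is independent of all layers above $k+g$.*

We may assume $k+g<J$. Replace every $K_s>A_{k+g}$ by an independent sample of $K_s$ conditioned on $K_s\le A_{k+g}$. The new sequence is independent of the layers above $k+g$. It is also no larger than the old sequence, so the maximizers for both sequences are tight for the old one.

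Put $L=2^{g/4}/q_k$. By Lemma 3, all maximizers with top layer $k$ are bounded by $L$, except with probability $Cm2^{-g/4}$. By (2), a replacement occurs among the last $\lceil L\rceil+A_k$ blocks with probability at most
$$(L+A_k+1)\,q_k\,2^{-g/2}\le Cm2^{-g/4}.$$
Outside these two events, both sequences have the same $k$-busy layers. Since $Cm2^{-g/4}\le Cx^{24}$, this proves (c).

### Step 3: few cells are busy

Let $f(\ell)$ be the largest value of $\mathbb E\beta(I)$ over runs of weight at most $\ell$. Then $f(x)\le2$.

Take a run $I$ of weight $M\le R\ell$. Group its cells by the integer part of $\ell^{-1}$ times the weight above them in $I$. At most $(M-Y)/\ell+1$ groups contain a busy cell. By (b), the mean number of such groups is at most $R(1-\alpha/2)+1\le R-1$.

Within a group, suppose $\mathcal C$ is the highest busy cell. This event depends only on $\mathcal C$ and the layers above it. Discard $\mathcal C$, the cells above it, the cell just below it, and the lowest cell of the group. What is left is a run $I'$ of weight at most $\ell$.

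By (a), the group has at most $3+\beta(I')$ busy cells. Apply (c) to $I'$ and sum over $\mathcal C$. The errors total at most $2(36/x)^2x^{20}\le1$, so
$$f(R\ell)\le(R-1)(f(\ell)+3)+1.$$
Thus $f(R\ell)+4\le(R-1)(f(\ell)+4)$, and iteration gives $f(W)\le CRx^{\theta-1}$.

Let $\beta$ count the cells that contain a $J$-busy layer, and put $r=\lfloor2f(W)\rfloor+1$. Every run has $\mathbb P\{\beta(I)\ge r\}\le1/2$. For $a\ge1$, split according to the $a$th busy cell from the top, skip the next cell, and apply (a) and (c) to the rest. This gives
$$\mathbb P\{\beta\ge a+r+1\}\le\tfrac12\,\mathbb P\{\beta\ge a\}+72x^{19}.$$
After $10d$ iterations,
$$\mathbb P\{\beta>Cmd\,x^{\theta-1}\}\le2x^{10}.\tag{9}$$

### Step 4: unsettled blocks lie near busy cells

By Lemma 3 with $p=20d$, every special layer has $\Theta_j\le\Xi_j\le Cmd$, except on an event of total probability at most $x^{15}$. We work outside this event.

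**(d)** *Suppose that neither a cell $\mathcal C$ nor the cell just below it contains a $J$-busy layer. Then every block whose class is in $\mathcal C$, and whose live fragments have all been released, is settled by the main stream.*

Let the two cells span layers $i,\dots,k$. Some maximizer $z$ for $\Phi_t(i,J)$ vanishes on these layers. Put $\lambda=y^*_{i-1}$, with $\lambda=0$ if $i=1$. For $j\ge i$, let $I_j=(\min\{z_j,y_j^*\},y_j^*]$.

Comparing $z$ with $\max\{z,y^*\}$, and using $\nu_j\le\mu_j$, gives
$$(1+\alpha)\sum_{j\ge i}Z^j(I_j)\le\sum_{j\ge i}\mu_j|I_j|.$$
Next compare $y^*$ with the profile whose entries for $j\ge i$ are lowered to $\min\{y_j^*,\max\{z_j,\lambda\}\}$. The lags removed from layer $j$ form all of $I_j$ except at most $\lambda$ points. Since $\sum_j\mu_j\le1$,
$$\sum_{j\ge i}\mu_j|I_j|\le\sum_{j\ge i}Z^j(I_j)+\lambda.$$
Combining the two inequalities,
$$\sum_{j=i}^kZ^j(0,y_j^*]\le\lambda/\alpha.\tag{10}$$

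Suppose a block of class $j\in\mathcal C$ violates (d). Then Lemma 2 gives none of its fragments $\kappa_s-1,\dots,K_s-1$. Since $\kappa_s-1\ge m2^{j-2}$, these fragments lie in layers $j-1$ and $j$, and their total size is at least $\alpha2^{j-2}$. By (10), $\alpha^22^{j-2}\le\lambda$.

This is impossible if $i=1$. Otherwise layer $i-1$ is special and $\lambda\le\Theta_{i-1}2^{i-1}/w_{i-1}$, so
$$w_{i-1}2^{j-i}\le Cm^2d.$$
On the other hand, the lower cell has weight at least $x$, so
$$x\le\sum_{l=i}^{j-1}w_l\le4\,w_{i-1}2^{(j-i)/2}.$$
Since $j-i\ge100d$, these inequalities give $2^{49d}\le Cm^2d$. This contradicts $m\le2^d$ and proves (d).

### Step 5: the reserve

Let $N_t^d$ count the blocks that release a live tier-$d$ fragment at time $t$ and have not been settled by the main stream by then. We bound it with three counts.

- The number of blocks with unreleased live main fragments is a sum of independent indicators with mean at most $m$.
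- The special layers of one cell contribute at most $gCmd$ blocks.
- A counted block of class $j$ has $t-s\le2^j/x$. So the remainder of one cell contributes at most a sum of independent indicators, with mean at most $\sum q_j(2^j/x+1)\le2$.

By Chernoff's bound, the first count is at most $Cmd$ and each count of the third kind is at most $Cd$, except with total probability $x^{15}$. By (d), the last two counts are needed for at most $2\beta+1$ cells. With (9), we conclude that with probability at least $1-3x^{10}$,
$$xN_t^d\le Cm^2d^3x^\theta\le c_d/2.$$
The last inequality holds for all $d\ge d_0$ when $C_0$ is large, because $\theta^{-1}\le m^2$.

Also, $N_t^d$ is at most a sum of independent indicators with mean at most $2/x$, so $\|xN_t^d\|_2\le3$. By Cauchy–Schwarz, $\mathbb E(xN_t^d-c_d/2)^+\le Cx^5$.

Call tier $d$ *clear* at time $t$ if every backward average of $xN_u^d$ is less than $c_d$. By (4),
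$$\mathbb P\{\text{tier }d\text{ is not clear}\}\le Cx^5/c_d\le2^{-4d}.$$

Suppose the tier is clear. A nonempty set of its open fragments whose earliest release time is $v$ has size at most
$$\sum_{u=v}^txN_u^d<c_d(t-v+1).$$
Every check of the tier sent from time $v$ onward reads this set. By Lemma 1, all released fragments of the tier are recoverable. We count as settled each block whose live fragments in the tier have all been released. This leaves $N_t\le N_t^d<2^d$.

Use the tiers $d_0,\dots,d_1$. Since $N_t\le\sum_j\Xi_j$ always,
$$\mathbb EN_t^2\le4^{d_0}+\sum_{d\ge d_0}4^{d+1}2^{-4d}+\mathbb E\Big[\Big(\sum_j\Xi_j\Big)^2;\ \text{tier }d_1\text{ is not clear}\Big].$$
The last term tends to zero as $d_1\to\infty$. For a large finite $d_1$ we obtain $\|N_t\|_2\le C2^{d_0}$. Since $d_0\le C\eta^{-1}\ln(1/\eta)\ln m$, the lemma follows. ∎
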